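# Sharp Rates and Sim-to-Real Gaps for Offline Domain Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline domain randomization (ODR) fits a Gaussian distribution over $d$ simulator parameters to $N$ real transitions, then trains a policy on simulators drawn from it. Fickinger, Bendahi and Russell (2026) proved that the fitted distribution is consistent, but gave no rate. We prove a finite-sample theorem that implies their strong consistency theorem, allows adaptively collected data, and needs no uniform lower bound on the densities. Under a stable form of identifiability, we determine the worst-case sim-to-real gap of ODR over horizon $H$: it is $\Theta(dH^2/\sqrt N)$. The minimax gap is $\Theta(H^{3/2}\sqrt{d/N})$. ODR therefore loses a factor $\sqrt{dH}$, which is recovered by fitting a diagonal covariance and shrinking it. Without stability, the fitted variance can decay as slowly as $1/\log N$, even under all the assumptions of the consistency theorem. Fitting pairs of transitions restores the rate $N^{-1/2}$ under the classical identifiability conditions for maximum likelihood.

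## 1 Introduction

Reinforcement-learning policies are often trained in simulation because real interaction is costly. Domain randomization (DR) guards against an inaccurate simulator by drawing new physical parameters for each training episode. When logged transitions from the real system are available, ODR uses them to choose the distribution of these parameters (Tiboni et al., 2023).

Fickinger, Bendahi and Russell (2026), hereafter FBR, formulate ODR as maximum likelihood for a Gaussian mixture of simulators. Their main theorem says that the fitted mean and covariance converge almost surely to $(\xi^\star,0)$, where $\xi^\star$ is the real parameter. It assumes bounded continuous densities, compactness, uniform positivity, identifiability of the mixture, and a uniformly Lipschitz log-likelihood.

Consistency does not say how much data is needed, how well the trained policy performs, or whether another method would use the data better. We answer these three questions.

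**Our Contributions:**

- **Finite-sample consistency (Section 4).** The fitted kernel converges at rate $\sqrt{\log N/N}$ in Hellinger distance, either under FBR's Lipschitz condition or under moment conditions that allow Gaussian noise. Under stable identifiability, the parameters converge at rate $d/\sqrt N$. Their almost-sure rate is $\sqrt{\log\log N/N}$.
- **The exact order of the gap (Section 5).** We prove upper and lower bounds that match in $N$, $H$ and $d$, both for ODR and for the best possible method. They contain no logarithmic factors.
- **The role of identifiability (Section 6).** FBR's assumptions alone imply no polynomial rate for the parameters. A paired likelihood attains $N^{-1/2}$ without assuming that the mixture is identifiable.

## 2 Related Works

**Domain randomization.** Chen et al. (2022) bound the gap of DR without real data, under structural conditions on the simulator class. Fujinami et al. (2025) show that randomizing over a confidence ellipsoid is asymptotically efficient for linear quadratic control. Their bound has a term linear in the covariance of the randomization. Guo et al. (2026) derive a similar curvature correction for simulator ensembles. Our Lemma 4 is also a second-order estimate of this kind. It is uniform over history-dependent policies and explicit in the horizon.

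**Offline domain randomization.** DROPO (Tiboni et al., 2023) introduced the likelihood approach, and FBR is the closest theoretical work. An earlier version of FBR also gave gap bounds in terms of the mass placed near $\xi^\star$. Appendix D.4 of FBR treats policies trained in the mixture kernel and bounds their gap by $H^2$ times a uniform total-variation error, with no rate for that error. We know of no earlier rate for the ODR estimator or lower bound on its gap.

**Likelihood theory.** Theorem 1 uses standard tools: the midpoint likelihood ratio, chaining and peeling (Birgé and Massart, 1993; van de Geer, 1993). See Spokoiny (2012) for general finite-sample parametric theory. The $N^{-1/4}$ scale of overfitted mixtures and the importance of second derivatives go back to Chen (1995). Ho and Nguyen (2016) study slower rates under weak identifiability, and Ekvall and Bottai (2022) study vanishing random-effect variances. The idea that grouped observations identify a mixture comes from Vandermeulen and Scott (2019).

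## 3 Problem Setup and ODR Formulation

**Episodic MDPs.** The simulators $\mathcal M_\xi$, $\xi\in\mathbb R^d$, share their state and action spaces, initial state, horizon $H$ and reward function, which takes values in $[0,1]$. Write $z=(s,a)$ and $x=(z,s')$. The kernel $P_\xi(\cdot\mid z)$ has density $p_\xi(x)$ with respect to a reference kernel $\lambda(\cdot\mid z)$. Put $p^\star=p_{\xi^\star}$. Policies may depend on the history, and $V_\xi^\pi$ is the expected return of $\pi$ in $\mathcal M_\xi$. The sim-to-real gap is
$$\mathrm{Gap}(\pi)=\sup_{\pi'}V_{\xi^\star}^{\pi'}-V_{\xi^\star}^{\pi}.$$

**Offline data.** We observe $X_i=(z_i,s_i')$ for $i\le N$. Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$. Given $\mathcal F_{i-1}$, the pair $z_i$ has an arbitrary law $\rho_i$, and $s_i'$ is then drawn from $P_{\xi^\star}(\cdot\mid z_i)$. This includes trajectories of adaptive behavior policies. The i.i.d. case is $\rho_i\equiv\rho$.

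**Offline domain randomization.** For $\phi=(\mu,\Sigma)$, let
$$P_\phi=\mathcal N(\mu,\Sigma),\qquad q_\phi(x)=\mathbb E_{\xi\sim P_\phi}\,p_\xi(x).$$
We use the norm $\|(v,S)\|^2=|v|^2+\|S\|_F^2$. Let $\Phi$ be a compact parameter set containing $\phi^\star=(\xi^\star,0)$, with affine dimension $D\ge1$. Full covariances give $D=d(d+3)/2$, and diagonal covariances give $D=2d$. The ODR estimator is any measurable maximizer
$$\widehat\phi_N=(\widehat\mu_N,\widehat\Sigma_N)\in\arg\max_{\phi\in\Phi}\sum_{i\le N}\log q_\phi(X_i).$$

Throughout, $c$ and $C$ are positive absolute constants whose values may change.

## 4 Finite-Sample Consistency of the ODR Estimator

### 4.1 Technical Assumptions

**Assumption 1 (Score Regularity).** For each $x$, the map $\xi\mapsto p_\xi(x)$ is positive and $C^2$. It and its first two derivatives are bounded, with bounds that may depend on $x$. Put $u_\xi=\nabla p_\xi/p_\xi$ and $B_\xi=\nabla^2p_\xi/p_\xi$. There is $G\ge1$ such that, under every $P_\xi(\cdot\mid z)$, both $u_\xi$ and $B_\xi$ are centered and
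$$\|v^\top u_\xi\|_{L^r}\le G\sqrt r\,|v|,\qquad \|\langle S,B_\xi\rangle\|_{L^r}\le G^2r\|S\|_F$$
for all $r\ge2$, vectors $v$ and symmetric matrices $S$.

The assumption holds for densities bounded above and below whose first two derivatives are continuous and uniformly bounded. It also holds for the *additive-noise model*
$$s'=F_\xi(z)+\zeta,\qquad \zeta\sim\mathcal N(0,I),$$
when $F_\xi(z)$ is $C^2$ in $\xi$ with uniformly bounded first and second derivatives. Indeed, $u_\xi$ is then linear in $\zeta$ and $B_\xi$ is quadratic. Uniform positivity excludes this model.

Define the average squared Hellinger distance
$$h_N^2(\phi)=\frac1{2N}\sum_{i\le N}\iint\big(\sqrt{q_\phi}-\sqrt{p^\star}\big)^2\,d\lambda\,d\rho_i .$$
For i.i.d. data it is a deterministic function $h^2(\phi)$. FBR's *mixture identifiability* says that $h$ vanishes only at $\phi^\star$. Parameter rates need a quantitative version.

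**Assumption 2 (Stable Identifiability).** For a constant $\kappa>0$, we have $h_N(\phi)\ge\kappa\|\phi-\phi^\star\|$ for all $\phi\in\Phi$.

For adaptive data this inequality defines an event, which we call $\mathcal E_N$. For i.i.d. data satisfying Assumption 2, $\mathcal E_N$ always occurs. Section 6 gives sufficient conditions.

### 4.2 Notation

Let
$$f_\phi=\log\frac{q_\phi+p^\star}{2p^\star},\qquad k_i(\phi)=1-\mathbb E\big[e^{f_\phi(X_i)/2}\mid\mathcal F_{i-1}\big],$$
$$W_n(\phi)=\sum_{i\le n}\Big(f_\phi(X_i)-\mathbb E[f_\phi(X_i)\mid\mathcal F_{i-1}]\Big),\qquad \varepsilon_N(\delta)=\sqrt{\frac{2D+\log(1/\delta)}N}.$$
Note that $W_n(\phi^\star)=0$.

### 4.3 Main Theorem

**Theorem 1 (Rates for ODR).** Suppose that Assumption 1 holds. Alternatively, suppose as in FBR that $\phi\mapsto\log q_\phi(x)$ is $L$-Lipschitz on $\Phi$ for every $x$, and put $G^2=\max(1,L)$. Let $\delta\in(0,1)$.

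(a) With probability at least $1-\delta$,
$$h_N^2(\widehat\phi_N)\le C\,\frac{D\log(2+G^2N\operatorname{Diam}\Phi)+\log(1/\delta)}N .$$

(b) If $\varepsilon_N(\delta)\le1$, then
$$\mathbb P\Big(\mathcal E_N\ \text{ and }\ \|\widehat\phi_N-\phi^\star\|>\frac{CG^2}{\kappa^2}\,\varepsilon_N(\delta)\Big)\le\delta .$$

(c) Almost surely, if $\mathcal E_N$ holds for all large $N$, then
$$\limsup_{N\to\infty}\sqrt{\frac N{\log\log N}}\;\|\widehat\phi_N-\phi^\star\|\le\frac{CG^2}{\kappa^2}.$$

Part (a) already strengthens FBR's strong consistency theorem under its own hypotheses. By Fatou's lemma $h$ is lower semicontinuous, so mixture identifiability makes its minimum over $\{\|\phi-\phi^\star\|\ge t\}$ positive. Hence, for some $c_t>0$ and all large $N$,
$$\mathbb P(\|\widehat\phi_N-\phi^\star\|\ge t)\le e^{-c_tN}.$$
Almost-sure convergence follows from the Borel–Cantelli lemma.

The proof rests on three lemmas, proved in Appendix A. The first transfers moment bounds from the simulators to their mixtures. It remains valid at singular covariances.

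**Lemma 1 (Increments).** Under either hypothesis of Theorem 1, for all $z$, $r\ge2$ and $\phi,\psi\in\Phi$,
$$\|f_\phi-f_\psi\|_{L^r(P_{\xi^\star}(\cdot\mid z))}\le G^2r\|\phi-\psi\|.$$
Moreover, $k_i(\phi)$ and $\mathbb E[f_\phi(X_i)\mid\mathcal F_{i-1}]$ are $2G^2$-Lipschitz in $\phi$.

**Lemma 2 (Basic Inequalities).** For every $n$ and $\phi$,
$$\sum_{i\le n}f_{\widehat\phi_n}(X_i)\ge0,\qquad \sum_{i\le n}k_i(\phi)\ge\frac n{16}h_n^2(\phi),\qquad W_n(\widehat\phi_n)\ge\frac n8h_n^2(\widehat\phi_n).$$

**Lemma 3 (Oscillation).** There is an absolute constant $C_0$ such that, for $\psi\in\Phi$, $R>0$ and $2D\le r\le N$,
$$\Big\|\max_{n\le N}\ \sup_{\phi\in\Phi,\ \|\phi-\psi\|\le R}|W_n(\phi)-W_n(\psi)|\Big\|_{L^r}\le C_0G^2R\sqrt{Nr}.$$

*Proof of Theorem 1.* (a) Take a net of $\Phi$ with mesh $R=1/(G^2N)$ and size $M\le(1+2G^2N\operatorname{Diam}\Phi)^D$. Put $r=2D+\log(M/\delta)$. Since $h_N^2\le1$, we may assume $r\le N$.

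Fix a net point $\psi$. Since $(1-k)e^k\le1$, the process $\exp\sum_{i\le n}\big(f_\psi(X_i)/2+k_i(\psi)\big)$ is a supermartingale. Thus, except with probability $e^{-r}$,
$$\sum_{i\le N}\big(f_\psi(X_i)/2+k_i(\psi)\big)\le r .$$
By Lemma 3 and Markov's inequality, $|W_N(\phi)-W_N(\psi)|\le eC_0$ for all $\phi\in\Phi$ within $R$ of $\psi$, again except with probability $e^{-r}$. Both statements hold at all net points with probability at least $1-2Me^{-r}\ge1-\delta$.

On this event, let $\psi$ be the net point nearest to $\widehat\phi_N$. Lemmas 1 and 2 give $\sum_if_\psi(X_i)\ge-eC_0-2$. Therefore
$$\frac N{16}h_N^2(\widehat\phi_N)\le\sum_{i\le N}k_i(\psi)+2\le r+C .$$

(b) Put $r=2D+\log(1/\delta)$ and $R_0=64eC_0G^2\kappa^{-2}\varepsilon_N(\delta)$. For $j\ge1$, consider the event that some $n\in[N/2,N]$ satisfies both $\mathcal E_n$ and
$$2^{j-1}R_0<\|\widehat\phi_n-\phi^\star\|\le2^jR_0 .$$
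On this event, Lemma 2 gives $W_n(\widehat\phi_n)\ge N\kappa^24^jR_0^2/64$. By Lemma 3 with $\psi=\phi^\star$, its probability is at most
$$\left(\frac{64C_0G^2\varepsilon_N(\delta)}{\kappa^22^jR_0}\right)^r=e^{-r}2^{-jr}.$$
Summing over $j$ yields
$$\mathbb P\big(\exists n\in[N/2,N]:\ \mathcal E_n\text{ and }\|\widehat\phi_n-\phi^\star\|>R_0\big)\le\delta.\tag{1}$$

(c) Apply (1) with $N=2^m$ and $\delta=m^{-2}$, and use the Borel–Cantelli lemma. ∎

## 5 The Sim-to-Real Gap of ODR

### 5.1 Main Result

For $\gamma\in[0,1]$, let $\widehat\pi_\gamma$ maximize, up to an error $\eta\ge0$,
$$\pi\mapsto\mathbb E_{\xi\sim\mathcal N(\widehat\mu_N,\gamma\widehat\Sigma_N)}V_\xi^\pi .$$
Here $\xi$ is drawn once per episode. FBR's policy $\pi^\star_{\rm ODR}$ is $\widehat\pi_1$ with $\eta=0$. Let $\widehat\pi_{\rm step}$ be $\eta$-optimal for the kernel $q_{\widehat\phi_N}$, which corresponds to redrawing $\xi$ at every step.

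**Theorem 2 (Gap Upper Bounds).** Suppose that Assumption 1 holds and $\varepsilon_N(\delta)\le1$. On $\mathcal E_N$, outside an event of probability at most $\delta$, the following bounds hold for all reward functions and all $\gamma$:
$$\mathrm{Gap}(\widehat\pi_\gamma)\le\eta+\frac{CG^4}{\kappa^2}\big(H^{3/2}+\gamma H^2\big)\varepsilon_N(\delta),$$
$$\mathrm{Gap}(\widehat\pi_{\rm step})\le\eta+\frac{CG^4}{\kappa^2}H^{3/2}\varepsilon_N(\delta).$$

A draw from the fitted Gaussian can lie at distance of order $N^{-1/4}$ from $\xi^\star$ (Lemma 5 below). Comparing each sampled simulator with the real system would therefore give only $N^{-1/4}$. The next lemma, proved in Appendix B, averages over the draw before comparing.

**Lemma 4 (Simulation Lemma for Randomized Parameters).** Under Assumption 1, for every policy $\pi$ and every $\phi=(\mu,\Sigma)$ with $\Sigma\succeq0$,
$$\big|\mathbb E_{\xi\sim P_\phi}V_\xi^\pi-V_{\xi^\star}^\pi\big|\le GH^{3/2}|\mu-\xi^\star|+2G^2H^2\|\Sigma\|_F .$$
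The value of $\pi$ under the kernel $q_\phi$ differs from $V_{\xi^\star}^\pi$ by at most $G^2H^{3/2}\|\phi-\phi^\star\|$.

*Proof of Theorem 2.* If a training objective is within $\beta$ of $V_{\xi^\star}^\pi$ for every $\pi$, its $\eta$-maximizers have gap at most $\eta+2\beta$. Bound $\beta$ using Lemma 4 and Theorem 1(b). ∎

### 5.2 Matching Lower Bounds

Let
$$\Phi_{\rm full}=\{(\mu,\Sigma):|\mu|\le1,\ 0\preceq\Sigma\preceq d^{-1/2}I\},$$
and let $\Phi_{\rm diag}$ be its subset with diagonal $\Sigma$. Let $\mathfrak C(d,H)$ be the class of i.i.d. problems with $|\xi^\star|\le1$ that satisfy Assumption 1 with $G=2$ and Assumption 2 on $\Phi_{\rm full}$ with $\kappa=\kappa_0$. Here $\kappa_0$ is a sufficiently small absolute constant.

**Theorem 3 (Gap Lower Bounds).** Let $d\ge1$ and $H\ge2$.

(a) Let $N\ge Cd^2H^2$, $\gamma\in(0,1]$, $\eta=0$ and $\Phi\in\{\Phi_{\rm full},\Phi_{\rm diag}\}$. For some problem in $\mathfrak C(d,H)$,
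$$\mathbb P\Big(\mathrm{Gap}(\widehat\pi_\gamma)\ge c\gamma H^2\sqrt{D/N}\Big)\ge c .$$

(b) Let $N\ge dH$. There is a family of problems in $\mathfrak C(d,H)$, differing only in $\xi^\star$, such that every rule mapping the data to a policy $\widehat\pi$ satisfies, on some member,
$$\mathbb P\Big(\mathrm{Gap}(\widehat\pi)\ge cH^{3/2}\sqrt{d/N}\Big)\ge\tfrac1{10}.$$

Take $N\ge Cd^2H^2$, $\eta=0$ and a fixed small $\delta$. Theorems 2 and 3 then determine the worst-case $(1-\delta)$-quantile of the gap over $\mathfrak C(d,H)$.

| Method | Worst-case gap |
|---|---|
| ODR with full covariance, as in FBR | $\Theta(dH^2/\sqrt N)$ |
| ODR with diagonal covariance | $\Theta(H^2\sqrt{d/N})$ |
| Diagonal covariance, with $\gamma\le H^{-1/2}$ or per-step draws | $\Theta(H^{3/2}\sqrt{d/N})$ |
| Best possible method | $\Theta(H^{3/2}\sqrt{d/N})$ |

The optimal range includes $\gamma=0$, which trains on the fitted mean alone. Up to a constant, $H^{-1/2}$ is the largest fraction of the fitted diagonal covariance that can be kept without losing optimality.

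Both bounds use a *random walk with unknown drift*. Let $n=\lfloor H/2\rfloor$. The state records the time, the first action $b$, and a position $y\in\mathbb R^d$ that starts at $0$. In each of the first $n$ steps, the position moves by an independent $\mathcal N(\xi,I)$ increment and the reward is zero. The position then freezes, and each remaining step pays $J(b,y)\in[0,1]$. Only the first action matters. The data are $N$ transitions from the initial state, that is, i.i.d. increments $Y_i\sim\mathcal N(\xi^\star,I)$.

The next two lemmas are proved in Appendix B.

**Lemma 5 (Spurious Covariance).** The walk belongs to $\mathfrak C(d,H)$ whenever $|\xi^\star|\le1$. Let $\xi^\star=0$, $N\ge Cd^2H^2$ and $\Phi\in\{\Phi_{\rm full},\Phi_{\rm diag}\}$. With probability at least $c$,
$$\|\widehat\Sigma_N\|_{\rm op}\le\frac1{H\sqrt d}\qquad\text{and}\qquad\operatorname{tr}\widehat\Sigma_N\ge c\sqrt{dD/N}.$$

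On this event $\|\widehat\Sigma_N\|_F\ge c\sqrt{D/N}$, so Theorem 1(b) is also sharp in $D$ and $N$.

**Lemma 6 (Effect of Overdispersion).** Let $Y\sim\mathcal N(m,I+S)$ with $0\preceq S\preceq d^{-1/2}I$, and put $p_0=\mathbb P(\chi_d^2>d)$. Then
$$\mathbb P(|Y|^2>d)\ge p_0+c\operatorname{tr}(S)/\sqrt d .$$

*Proof of Theorem 3.* (a) Let $\xi^\star=0$. A *risky* action has payoff $\mathbf 1\{|y|^2>nd\}$, whose real mean is $p_0$. During training, the final position satisfies
$$y/\sqrt n\sim\mathcal N\big(\sqrt n\,\widehat\mu_N,\ I+n\gamma\widehat\Sigma_N\big).$$
On the event of Lemma 5, Lemma 6 shows that the training mean of the risky payoff is at least $p_0+2\tau$, for a deterministic $\tau=c\gamma H\sqrt{D/N}$. In particular, $p_0+\tau\le1$.

Give the only other action the constant payoff $p_0+\tau$. On the same event, the trained policy chooses the risky action. Its gap is then $(H-n)\tau\ge H\tau/2$.

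(b) We use Assouad's hypercube argument. Let $\xi^\star=\theta/\sqrt N$, with $\theta$ uniform on $\{\pm1\}^d$. Take actions $b\in\{\pm1\}^d$ and payoff $\mathbf 1\{b^\top y>0\}$. Let $\Psi$ be the standard normal distribution function. If $b$ differs from $\theta$ in $k$ coordinates, its mean payoff is
$$\Psi\big(\sqrt{n/(dN)}\,(d-2k)\big).$$
The argument lies in $[-1,1]$. Let $\bar k$ be the mean of $k$ over the policy's own randomization. Then
$$\mathrm{Gap}(\widehat\pi)\ge2(H-n)\Psi'(1)\sqrt{n/(dN)}\;\bar k .$$
The Bayes estimate of $\theta_j$ is the sign of the $j$-th sample mean, and its error probability is $\Psi(-1)>0.15$. Thus $\mathbb E\bar k\ge0.15d$. Since $\bar k\le d$, we get $\mathbb P(\bar k\ge0.05d)\ge0.1$. This holds on average over $\theta$, hence for some $\theta$. ∎

For comparison, repeat the last computation with no data and $\xi^\star=\theta/\sqrt{nd}$. Now $\mathbb E\bar k=d/2$, so every data-free method, including uniform DR, has worst-case gap at least $cH$ on $\mathfrak C(d,H)$.

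## 6 Assumptions: Necessity and Relaxations

In this section the data are i.i.d. Let $\mathcal I=\mathbb E[u_{\xi^\star}u_{\xi^\star}^\top]$ be the Fisher information of one transition. Call the simulator *classically identifiable* if $\mathcal I\succ0$ and no mean $\mu\ne\xi^\star$ allowed by $\Phi$ satisfies $p_\mu=p^\star$ almost everywhere under the data distribution. This condition does not involve mixtures. The proofs for this section are in Appendix C.

### 6.1 Stability Cannot Be Omitted

**Theorem 4 (Logarithmically Slow Convergence).** There is a smooth two-state problem with $d=1$ that satisfies all five assumptions of FBR, our Assumption 1 and classical identifiability, and for which
$$\liminf_{N\to\infty}\mathbb P\big(\widehat\Sigma_N\ge1/\log N\big)>0 .$$
For each large $N$, one can add two actions, preserving these assumptions, so that with $H=2$ the ODR policy has gap $1/(10\log N)$ on this event.

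### 6.2 Sufficient Conditions and a Paired Likelihood

The *paired estimator* lets two transitions share one parameter draw:
$$\widehat\phi_N^{\,\rm pair}\in\arg\max_{\phi\in\Phi}\sum_{j\le N/2}\log\mathbb E_{\xi\sim P_\phi}\big[p_\xi(X_{2j-1})\,p_\xi(X_{2j})\big].$$
It is the ODR estimator for the product simulator $p_\xi\otimes p_\xi$.

**Theorem 5 (Removing Mixture Identifiability).** Suppose that Assumption 1 holds and the simulator is classically identifiable.

(a) In the additive-noise model, Assumption 2 holds for some $\kappa>0$.

(b) For every such simulator, the product simulator satisfies Assumption 1 with constant $2G$ and Assumption 2 for some $\kappa>0$. Consequently, Theorems 1 and 2 apply to the paired estimator with $\lfloor N/2\rfloor$ observations.

In the example of Theorem 4, pairing therefore improves the error from at least $1/\log N$ to $O_P(N^{-1/2})$. It also covers cases where FBR's identifiability assumption fails. For a coin with success probability $\frac12+\frac14\sin\xi$ and $\xi^\star=0$, every $\mathcal N(0,\sigma^2)$ reproduces the real kernel. Yet this simulator is classically identifiable when the mean is restricted to $[-1,1]$.

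## 7 Conclusion

We turned the consistency of ODR into finite-sample guarantees and found the exact order of its worst-case gap. Its inefficiency has two sources. Fitting a full covariance costs a factor $\sqrt d$. Fitting with one parameter draw per transition, while training with one draw per episode, costs a factor $\sqrt H$. Both losses can be avoided, and pairing removes the need for mixture identifiability.

Our results concern well-specified simulators. We do not claim that the dependence on $G$ and $\kappa$ is sharp, and the constant $\kappa$ in Theorem 5 is not explicit.

## A Omitted Proofs in Section 4

For $\Delta=(v,S)$, put $\mathcal L_\Delta=v^\top\nabla+\frac12\langle S,\nabla^2\rangle$. We use the standard Gaussian interpolation formula, versions of which also appear in FBR's Appendix D.2. Let $\phi_t=\phi_0+t\Delta$ join two Gaussian parameters, and let $F$ be bounded and $C^2$ with bounded first and second derivatives. Then
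$$\frac d{dt}\mathbb E_{P_{\phi_t}}F=\mathbb E_{P_{\phi_t}}\mathcal L_\Delta F.\tag{2}$$
To verify it, write $\xi_t=\mu_t+\sqrt{1-t}\,Z_0+\sqrt t\,Z_1$ with independent $Z_j\sim\mathcal N(0,\Sigma_j)$, differentiate, and integrate by parts. The covariances may be singular.

*Proof of Lemma 1.* Under FBR's condition, the first claim holds because $t\mapsto\log(1+e^t)$ is 1-Lipschitz.

Under Assumption 1, let $\Delta=(v,S)=\phi-\psi$ and $q_t=q_{\psi+t\Delta}$. Since $G\ge1$ and $r\ge2$,
$$\|\mathcal L_\Delta p_\xi/p_\xi\|_{L^r(P_\xi(\cdot\mid z))}\le G\sqrt r\,|v|+\tfrac12G^2r\|S\|_F\le G^2r\|\Delta\|.$$
By (2), $\dot q_t/q_t$ is the mean of $\mathcal L_\Delta p_\xi/p_\xi$ under the posterior $p_\xi(x)P_{\psi+t\Delta}(d\xi)/q_t(x)$. Jensen's inequality and Fubini's theorem give
$$\int\dot q_t\,d\lambda=0,\qquad\int|\dot q_t/q_t|^r\,q_t\,d\lambda\le(G^2r\|\Delta\|)^r.\tag{3}$$
This holds between any two Gaussian parameters, whether or not they lie in $\Phi$.

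The derivative of $f_{\psi+t\Delta}$ is $\dot q_t/(q_t+p^\star)$, and $p^\star/(q_t+p^\star)^r\le q_t^{1-r}$. By (3), this derivative has norm at most $G^2r\|\Delta\|$ in $L^r(P_{\xi^\star}(\cdot\mid z))$. Integrating over $t$ with Minkowski's inequality proves the first claim.

The case $r=2$ gives the Lipschitz bound for the conditional mean. For $k_i$, combine it with the Cauchy–Schwarz inequality, the identity $\int e^{f_\phi}p^\star d\lambda=1$, and
$$|e^{a/2}-e^{b/2}|\le\tfrac12|a-b|\,(e^{a/2}+e^{b/2}).\qquad∎$$

*Proof of Lemma 2.* Concavity gives $f_\phi\ge\frac12\log(q_\phi/p^\star)$. The first inequality follows because $\phi^\star\in\Phi$.

Next, $k_i(\phi)$ is the $\rho_i$-average of the squared Hellinger distance between $p^\star$ and $(q_\phi+p^\star)/2$. For $a,b>0$,
$$\Big|\sqrt{\tfrac{a+b}2}-\sqrt a\Big|=\frac{|\sqrt b-\sqrt a|\,(\sqrt a+\sqrt b)}{2\big(\sqrt{(a+b)/2}+\sqrt a\big)}\ge\frac{|\sqrt b-\sqrt a|}4 .$$
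This proves the second inequality.

Finally, $t\le2(e^{t/2}-1)$ gives $\mathbb E[f_\phi(X_i)\mid\mathcal F_{i-1}]\le-2k_i(\phi)$ for every $\phi$. The third inequality now follows from the first two. ∎

*Proof of Lemma 3.* Fix $\phi,\phi'$ and put $b=2G^2\|\phi-\phi'\|$. By Lemma 1, the increments $m_i$ of the martingale $W_n(\phi)-W_n(\phi')$ satisfy
$$\mathbb E[|m_i|^k\mid\mathcal F_{i-1}]\le(bk)^k\le k!\,(eb)^k\qquad(k\ge2).$$
Summing the exponential series gives $\mathbb E[e^{tm_i}\mid\mathcal F_{i-1}]\le\exp(2e^2b^2t^2)$ for $|t|\le1/(2eb)$. By Doob's maximal inequality and optimization over $t$, the maximum of $|W_n(\phi)-W_n(\phi')|$ over $n\le N$ exceeds $Cb(\sqrt{Nu}+u)$ with probability at most $2e^{-u}$. Integrating this tail and using $r\le N$ gives
$$\Big\|\max_{n\le N}|W_n(\phi)-W_n(\phi')|\Big\|_{L^r}\le CG^2\sqrt{Nr}\,\|\phi-\phi'\|.\tag{4}$$

Take $2^{-j}R$-nets $T_j$ of $\{\phi\in\Phi:\|\phi-\psi\|\le R\}$, with $T_0=\{\psi\}$ and $|T_j|\le(3\cdot2^j)^D$. Link each point of $T_j$ to a nearest point of $T_{j-1}$. Since $W_n$ is continuous, the supremum in the lemma is at most the sum over $j$ of the largest increment along a link at level $j$. By (4), its $L^r$ norm is at most
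$$CG^2\sqrt{Nr}\sum_{j\ge1}(3\cdot2^j)^{D/r}\,2^{1-j}R .$$
The series is at most $CR$ because $D/r\le1/2$. ∎

## B Omitted Proofs in Section 5

*Proof of Lemma 4.* Let $\Lambda_\xi=\prod_{j\le H}p_\xi(x_j)/p^\star(x_j)$. This is the density of the trajectory law under $(\xi,\pi)$ with respect to the law under $(\xi^\star,\pi)$. Returns lie in $[0,H]$, so the difference of values is at most
$$\frac H2\,\mathbb E_{\xi^\star}^\pi\big|\mathbb E_{\xi\sim P_\phi}\Lambda_\xi-1\big|.$$
Put $\Delta=(v,\Sigma)=\phi-\phi^\star$. Apply (2) to $\Lambda_\xi$ for each trajectory, then use Tonelli's theorem. The last display is at most
$$\frac H2\sup_\xi\mathbb E_\xi^\pi\big|\mathcal L_\Delta\Lambda_\xi/\Lambda_\xi\big|.$$

Write $u_j=u_\xi(x_j)$, $B_j=B_\xi(x_j)$ and $U_j=u_1+\dots+u_j$. The product rule gives
$$\frac{\mathcal L_\Delta\Lambda_\xi}{\Lambda_\xi}=\sum_{j\le H}\Big(v^\top u_j+\tfrac12\langle\Sigma,B_j\rangle\Big)+\sum_{j\le H}u_j^\top\Sigma U_{j-1}.$$
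Both sums have martingale-difference terms under $(\xi,\pi)$. The first has $L^2$ norm at most $\sqrt H(\sqrt2G|v|+G^2\|\Sigma\|_F)$. For the second, apply Assumption 1 conditionally, and then to each row of $\Sigma$:
$$\mathbb E(u_j^\top\Sigma U_{j-1})^2\le2G^2\,\mathbb E|\Sigma U_{j-1}|^2\le4G^4(j-1)\|\Sigma\|_F^2 .$$
So the second sum has $L^2$ norm at most $\sqrt2G^2H\|\Sigma\|_F$. Adding the two bounds proves the first claim.

For the second claim, let $q_t=q_{\phi^\star+t\Delta}$ and differentiate $\prod_jq_t(x_j)/p^\star(x_j)$ in $t$. Its logarithmic derivative is $\sum_j\dot q_t(x_j)/q_t(x_j)$. By (3), this is a martingale sum under $(q_t,\pi)$ with $L^2$ norm at most $2G^2\sqrt H\|\Delta\|$. Integrate over $t$ and multiply by $H/2$. ∎

*Proof of Lemma 5.*

**Step 1: The assumptions.** At a moving step with noise $\zeta$, we have $u_\xi=\zeta$ and $B_\xi=\zeta\zeta^\top-I$. At a frozen step both vanish. Gaussian hypercontractivity gives $\|v^\top\zeta\|_{L^r}\le\sqrt r|v|$ and $\|\zeta^\top S\zeta-\operatorname{tr}S\|_{L^r}\le\sqrt2\,r\|S\|_F$. Thus Assumption 1 holds with $G=2$.

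The mixture law of an increment is $\mathcal N(\mu,I+\Sigma)$. Let $v=\mu-\xi^\star$, and let $\sigma_j\in[0,1]$ be the eigenvalues of $\Sigma$. The formula for the Hellinger affinity of two Gaussians gives
$$-\log(1-h^2(\phi))=\frac18v^\top(I+\Sigma/2)^{-1}v+\frac14\sum_j\log\Big(1+\frac{\sigma_j^2}{4(1+\sigma_j)}\Big)\ge c\|\phi-\phi^\star\|^2 .$$
Since $\|\phi-\phi^\star\|^2\le5$ on $\Phi_{\rm full}$, Assumption 2 holds with an absolute constant $\kappa_0$.

**Step 2: The estimator.** Let $\bar Y$ be the sample mean, and put
$$A=\frac1N\sum_i(Y_i-\bar Y)(Y_i-\bar Y)^\top-I=A_+-A_-,$$
where $A_\pm$ are the positive and negative spectral parts.

First ignore the upper bounds on $|\mu|$ and $\Sigma$. The optimal mean is then $\bar Y$. The matrix $K=(I+\Sigma)^{-1}$ maximizes the strictly concave function $\log\det K-\operatorname{tr}(K(I+A))$ over $0\prec K\preceq I$. At $K_0=(I+A_+)^{-1}$ the gradient is $A_-$, and every feasible $K$ satisfies
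$$\langle A_-,K-K_0\rangle=\langle A_-,K-I\rangle\le0 .$$
So the unique maximizer is $\Sigma=A_+$. In the diagonal case, the same argument applied to each coordinate gives $\Sigma_{jj}=(A_{jj})_+$.

Let $\mathcal G$ be the event that $|\bar Y|\le1$ and $\|A\|_{\rm op}\le1/(H\sqrt d)$. On $\mathcal G$, these maximizers belong to $\Phi$. They therefore equal $\widehat\phi_N$, and $\|\widehat\Sigma_N\|_{\rm op}\le1/(H\sqrt d)$.

**Step 3: The trace.** The matrix $N(I+A)$ is Wishart with $N-1$ degrees of freedom. Hence
$$\mathbb E\operatorname{tr}A=-\frac dN,\qquad\mathbb E\|A\|_F^2=\frac{(N-1)d(d+1)+d}{N^2}\asymp\frac{d^2}N .$$
For $m\ge d$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). It follows that $\mathbb E\|A\|_{\rm op}^4\le Cd^2/N^2$. Hölder's inequality then gives
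$$\mathbb E\operatorname{tr}|A|\ge\frac{(\mathbb E\operatorname{tr}A^2)^{3/2}}{(\mathbb E\operatorname{tr}A^4)^{1/2}}\ge\frac{cd^{3/2}}{\sqrt N}.$$

In the full case, put $T=\operatorname{tr}A_+=(\operatorname{tr}|A|+\operatorname{tr}A)/2$. For $N\ge Cd$ we obtain
$$\mathbb ET\ge cd^{3/2}/\sqrt N,\qquad \mathbb ET^2\le d\,\mathbb E\|A\|_F^2\le Cd^3/N .$$
In the diagonal case, put $T=\sum_j(A_{jj})_+$. The bounds for $d=1$, applied to each coordinate, give $\mathbb ET\ge cd/\sqrt N$ and $\mathbb ET^2\le Cd^2/N$.

In both cases, the Paley–Zygmund inequality yields $\mathbb P(T\ge c\sqrt{dD/N})\ge c_1$ for an absolute constant $c_1>0$. By Markov's inequality,
$$\mathbb P(\mathcal G^c)\le d/N+Cd^4H^4/N^2 .$$
This is at most $c_1/2$ once $N/(d^2H^2)$ exceeds a large absolute constant. ∎

*Proof of Lemma 6.* Translating a centered Gaussian cannot increase the mass of a symmetric convex set (Anderson, 1955). We may therefore take $m=0$.

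Then $|Y|^2$ has the law of $(1+\beta)\chi_d^2$, where $\beta=\omega^\top S\omega$ and $\omega$ is an independent uniform unit vector. We have $0\le\beta\le d^{-1/2}$ and $\mathbb E\beta=\operatorname{tr}(S)/d$.

Let $g$ be the density of $\chi_d^2$. Stirling's formula gives $g(d)\ge c/\sqrt d$. For $t\in[1/(1+\beta),1]$, we have $t\ge1/2$ and $1-t\le d^{-1/2}$, so
$$\frac{g(dt)}{g(d)}\ge\exp\Big(\frac d2(\log t+1-t)\Big)\ge\exp\Big(-\frac d2(1-t)^2\Big)\ge e^{-1/2}.$$
Therefore $\mathbb P\big(d/(1+\beta)<\chi_d^2\le d\mid\beta\big)\ge c\sqrt d\,\beta$. Taking expectations proves the claim. ∎

## C Omitted Proofs in Section 6

*Proof of Theorem 4.* Take states $\{0,1\}$, $\xi^\star=0$ and $\Phi=[-1,1]\times[0,1]$. Let $b:\mathbb R\to[0,1/4]$ be smooth, with bounded derivatives and zero set $[-2,2]$. The data use actions 1 and 2 with equal probability. From either state, these actions lead to state 1 with respective probabilities
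$$\tfrac12+\tfrac14\sin\xi\qquad\text{and}\qquad\tfrac12+b(\xi).$$
The mixture probabilities are $\frac12+m_1(\phi)$ and $\frac12+m_2(\phi)$, where
$$m_1(\phi)=\tfrac14e^{-\Sigma/2}\sin\mu,\qquad m_2(\phi)=\mathbb E_{P_\phi}b .$$

All transition probabilities lie in $[1/4,3/4]$ and have bounded derivatives. This gives Assumption 1 and FBR's regularity and positivity conditions. By (2), it also gives their Lipschitz condition. The mixture is identifiable, because $m_2=0$ forces $\Sigma=0$, and then $m_1=0$ forces $\mu=0$. Action 1 ensures classical identifiability.

Let $N_a$ count the uses of action $a$, and let $\frac12+\widehat m_a$ be its empirical success rate. By the central limit theorem, the event
$$N_1\le2N_2,\qquad\sqrt N\,|\widehat m_1|\le1,\qquad3\le\sqrt N\,\widehat m_2\le4$$
has a positive limiting probability. On this event and for large $N$, continuity provides $\phi_0=(0,\Sigma_0)\in\Phi$ with $m_2(\phi_0)=\widehat m_2$.

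The estimator minimizes $\sum_aN_a\,\mathrm{kl}\big(\frac12+\widehat m_a,\frac12+m_a(\phi)\big)$, where $\mathrm{kl}$ is the Bernoulli divergence. Compare it with $\phi_0$, using Pinsker's inequality and $\mathrm{kl}(\frac12+t,\frac12)\le4t^2$:
$$2N_2\big(\widehat m_2-m_2(\widehat\phi_N)\big)^2\le4N_1\widehat m_1^2 .$$
Hence $m_2(\widehat\phi_N)\ge N^{-1/2}$. On the other hand,
$$m_2(\phi)\le\tfrac14P_\phi(|\xi-\mu|\ge1)\le e^{-1/(2\Sigma)}.$$
It follows that $\widehat\Sigma_N\ge1/\log N$.

For the last claim, let $H=2$ and let the reward equal the state. Add actions 3 and 4, unused in the data, with success probabilities $\frac12+\frac14\sin^2\xi$ and $\frac12+1/(10\log N)$. For $0<\Sigma\le1$,
$$\tfrac14\mathbb E_{P_\phi}\sin^2\xi\ge\tfrac18(1-e^{-2\Sigma})>\Sigma/10 .$$
So ODR does not start with action 4 when $\widehat\Sigma_N\ge1/\log N$. Every other action has real success probability $1/2$, which gives the stated gap. ∎

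*Proof of Theorem 5.*

**Step 1: A criterion for stability.** We claim that Assumption 2 holds under the following two conditions.

- (i) $h(\phi)=0$ only for $\phi=\phi^\star$.
- (ii) If $\Delta=(v,S)$, $S\succeq0$ and $\mathcal L_\Delta p_{\xi^\star}=0$ almost everywhere, then $\Delta=0$.

Suppose instead that $h(\phi_k)/\|\phi_k-\phi^\star\|\to0$ along a sequence in $\Phi\setminus\{\phi^\star\}$. By compactness, Fatou's lemma and (i), we have $\phi_k\to\phi^\star$. Along a subsequence, $(\phi_k-\phi^\star)/\|\phi_k-\phi^\star\|$ converges to a unit vector $\Delta=(v,S)$ with $S\succeq0$. By (2),
$$\frac{q_{\phi_k}-p^\star}{\|\phi_k-\phi^\star\|}\longrightarrow\mathcal L_\Delta p_{\xi^\star}\quad\text{pointwise}.$$
The $L^1$ norm of the left side is at most $2\sqrt2\,h(\phi_k)/\|\phi_k-\phi^\star\|$, which tends to zero. By Fatou's lemma the limit vanishes almost everywhere, contradicting (ii).

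**Step 2: A criterion for (i).** Let $Q_\xi=\rho\otimes P_\xi$. Suppose that $Q_\xi=Q_{\xi^\star}$ for every $\xi$ in the support $\mu+\operatorname{range}\Sigma$ of $P_\phi$. Classical identifiability gives $\mu=\xi^\star$. Differentiating along any $v\in\operatorname{range}\Sigma$ gives $v^\top\mathcal Iv=0$, so $\Sigma=0$. To prove (i), it therefore suffices to show that $h(\phi)=0$ implies $Q_\xi=Q_{\xi^\star}$ on this support.

**Step 3: Additive noise.** Suppose $h(\phi)=0$. For almost every $z$, comparing means and covariances shows that $F_\xi(z)$ has mean $F_{\xi^\star}(z)$ and zero covariance under $P_\phi$. By continuity it equals $F_{\xi^\star}(z)$ on the support, and (i) follows.

For (ii), let $M_z$ be the Jacobian of $F_\xi(z)$ at $\xi^\star$, so that $\mathcal I=\mathbb E[M_z^\top M_z]$. The function $\mathcal L_\Delta p_{\xi^\star}/p^\star$ is a polynomial in $\zeta$ with quadratic part $\frac12\zeta^\top M_zSM_z^\top\zeta$. If it vanishes, then $M_zSM_z^\top=0$ almost everywhere, and hence $\operatorname{tr}(S\mathcal I)=0$. Since $S\succeq0$ and $\mathcal I\succ0$, we get $S=0$. Then $v^\top u_{\xi^\star}=0$, so $v=0$. This proves (a).

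**Step 4: Pairs.** Let subscripts 1 and 2 refer to the two transitions. The product simulator has first-order score $u_1+u_2$ and second-order score $B_1+B_2+u_1u_2^\top+u_2u_1^\top$. Both are centered. Conditioning on the second transition and applying Minkowski's inequality in $L^{r/2}$ gives
$$\|u_1^\top Su_2\|_{L^r}\le G\sqrt r\,\big\||Su_2|\big\|_{L^r}\le G^2r\|S\|_F .$$
Thus Assumption 1 holds with constant $2G$.

For (i), suppose that $\mathbb E_{P_\phi}[Q_\xi\otimes Q_\xi]=Q_{\xi^\star}\otimes Q_{\xi^\star}$. For every measurable set $E$, the variable $Q_\xi(E)$ then has mean $Q_{\xi^\star}(E)$ and second moment $Q_{\xi^\star}(E)^2$. Its variance is therefore zero. By Scheffé's lemma it is continuous in $\xi$, so it equals $Q_{\xi^\star}(E)$ throughout the support. Step 2 now applies.

For (ii), put $\ell=\mathcal L_\Delta p_{\xi^\star}/p^\star$. For the product simulator, the hypothesis of (ii) reads
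$$\ell(X_1)+\ell(X_2)+u_1^\top Su_2=0\quad\text{almost surely}.$$
Taking the conditional expectation given $X_1$ shows that $\ell=0$ almost surely. Consequently,
$$0=\mathbb E(u_1^\top Su_2)^2=\|\mathcal I^{1/2}S\mathcal I^{1/2}\|_F^2 .$$
Hence $S=0$, and then $\ell=v^\top u_{\xi^\star}=0$ gives $v=0$.

Theorem 1 therefore applies to the product simulator. Combining its parameter bound with Lemma 4 for the original simulator gives the bounds of Theorem 2. ∎
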